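\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\NRD}{NRD}
\DeclareMathOperator{\FN}{FN}
\DeclareMathOperator{\FP}{FP}
\newcommand{\err}{\mathrm{err}}

\title{A Short Analysis of Error-Tolerant E-Discovery Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong, Hartline, Shan, and Vijayaraghavan (2024) gave two protocols for checking a defendant's document review when no threshold classifies the documents perfectly. We give a simpler proof of their recall and disclosure theorems for the same protocols. Both recall bounds follow from one observation: a block of documents that is mostly responsive is unlikely to escape sampling. The proof uses no induction, and it never compares the defendant's threshold with the optimal one. It also gives more. With high probability, each protocol misses at most $\err^*$ responsive documents, where $\err^*$ is the error of the best threshold. The earlier bounds were $\err^*+k-1$, for an error tolerance $k\ge1$, and $3\,\err^*$.
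\end{abstract}

\section{Introduction}

In electronic discovery (e-discovery), a defendant (Alice) holds a collection of documents, and a plaintiff (Bob) is entitled to those that respond to his request. Alice could hide responsive documents if her review went unchecked. Showing Bob everything prevents this, but it exposes documents that have no bearing on the case. A verification protocol should deliver nearly all responsive documents while exposing few others.

\citet{dong2024error} gave two such protocols for documents that are ranked by a real score. In one Alice reports a label for every document, and in the other she reports a threshold. Their main theoretical results, Theorems~4.1 and~4.3, bound the recall against any report and the non-responsive disclosure under a truthful report.

Their recall proofs first show that a poor threshold is detected. For label reports, this requires locating Alice's threshold relative to the optimal one and comparing the errors of both under both labelings. For classifier reports, it requires a greedy partition into groups, an induction over the groups, a lower bound on their number, and an analysis of the stopping condition.

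None of these steps is needed if one counts the missed documents directly. Those missed below the optimal threshold are among its false negatives. We show that those missed above it are unlikely to outnumber the non-responsive documents there, which are its false positives. The two counts add up to at most the optimal error $\err^*$.

We obtain the following results, for $N$ documents and failure probability $\delta$.
\begin{enumerate}
\item We prove both recall guarantees from one short lemma (Lemma~\ref{lem:heavy}). The bounds $\err^*+k-1$ and $3\,\err^*$ on missed documents both improve to $\err^*$, which is tight for these protocols.
\item We prove both disclosure guarantees. For classifier reports, the bound also improves from order $\err^*\ln N\ln(N/\delta)$ to order $(\err^*+\ln N)\ln(N/\delta)$.
\item We make one small correction. The original disclosure bound for label reports can fail when $\delta$ is close to $1$. We compute this expected disclosure exactly. The original bound holds as stated for $\delta\le1/3$, and it holds for every $\delta$ after adding $1$.
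\end{enumerate}
Section~\ref{sec:theory} states the theorems and Appendix~\ref{sec:proofs} proves them without using any outside result. Appendix~\ref{sec:constants} contains the arithmetic that matches the original constants.

\paragraph{Related Work.}
The multi-party model is due to \citet{dong2022classification}, who treated the realizable case. The protocols studied here are due to \citet{dong2024error}, and theirs is the only earlier proof of these guarantees that we know. We reuse three of their ingredients: the harmonic sum that bounds disclosure, the fact that an optimal threshold never triggers full disclosure, and the sampling estimate itself. Lemma~\ref{lem:heavy} is essentially the base case of the induction in their Lemma~A.2. Our contribution is to show that this base case suffices for both protocols.

Returning to intensive inspection after each defect goes back to the sampling plans of \citet{dodge1943}. \citet{sabato2013auditing} learn thresholds when only negative labels are costly, and they also use the fact that few negatives lie above a good threshold. Recent audits with different goals include those of \citet{anthony2026}, who certify the number of missed items by sampling the excluded pool, and \citet{azar2026}, who verify a claimed count interactively.

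\section{Model}\label{sec:model}

This section recalls the setting of \citet{dong2024error} and describes the sampling step that their two protocols share.

\paragraph{Multi-party Protocol Model}
An instance $(R,f)$ consists of a set $R\subset\mathbb R$ of $N$ points and true labels $f:R\to\{-1,+1\}$. It has $N^+\ge1$ positive (responsive) points and $N^-\ge1$ negative points. Alice makes a report to a trusted party, Trent, who then uses fresh randomness to choose the points revealed to Bob. Bob reviews these points, with a court settling disputes, so Trent learns their true labels.

Let $B\subseteq R$ be the set revealed to Bob. A positive point outside $B$ is \emph{missed}. The \emph{recall} is the fraction of positives that lie in $B$. The \emph{non-responsive disclosure} $\NRD$ is the number of negatives in $B$.

For a threshold $t$, let $\FP(t)$ count the negatives in $[t,\infty)$, let $\FN(t)$ count the positives in $(-\infty,t)$, and put $\err(t)=\FP(t)+\FN(t)$. Fix a minimizer $t^*$, and denote its three values by $\FP^*$, $\FN^*$ and $\err^*$. The instance is \emph{non-realizable} if $\err^*\ge1$. This is a standing assumption in Section~4 of \citet{dong2024error}.

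\paragraph{Label-Verification Protocol}
In both protocols Trent withholds a list $L=(x_1>\dots>x_m)$, determined by Alice's report, and reveals $R\setminus L$. He then \emph{scans} $L$ with a parameter $c>0$. Starting with weight $W=1$, he treats $x_1,\dots,x_m$ in turn as follows.
\begin{enumerate}
\item He samples the point, revealing it to Bob, with probability $p(W)=\min\{1,c/W\}$.
\item If the point is sampled and positive, it is \emph{caught} and $W$ is reset to $1$. Otherwise $W$ increases by $1$.
\end{enumerate}
Each protocol also has a condition under which Trent reveals all of $R$. We let the scan run to the end even in that event, which does not change $B$. We omit the labels that the protocols output, since both guarantees depend only on $B$.

\section{Theoretical Guarantees}\label{sec:theory}

This section states the guarantee for each kind of report. Algorithms~\ref{alg:label} and~\ref{alg:classifier} are Algorithms~2 and~3 of \citet{dong2024error}, written in terms of the scan.

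\subsection{Report Labels}\label{sec:label}

In the first protocol Alice labels every point. The following theorem is proved in Appendix~\ref{sec:proof-label}.

\begin{theorem}\label{thm:label}
For every instance $(R,f)$, $\delta\in(0,1)$ and $k\ge1$, Algorithm~\ref{alg:label} has the following properties.
\begin{enumerate}
\item (Recall) Whatever Alice reports, the recall is at least $1-\err^*/N^+$ with probability at least $1-\delta$.
\item (Non-responsive disclosure) If Alice reports $f$, then
\[
\E[\NRD]\le\Big(2+\frac{2\,\err^*}{k}\Big)\ln N^-\,\ln(1/\delta)+\err^*+1 .
\]
For non-realizable instances and $\delta\le1/3$, the final $+1$ can be dropped.
\end{enumerate}
\end{theorem}

\begin{algorithm}[ht]
\caption{Label report \citep{dong2024error}}\label{alg:label}
\begin{algorithmic}[1]
\State Alice reports labels $f_A$. Trent finds a threshold $t_A$ of least error $\err_A$ with respect to $f_A$.
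\State Let $L$ list the points below $t_A$ that are reported negative. Trent reveals $R\setminus L$.
\State Trent scans $L$ with $c=(2+2\,\err_A/k)\ln(1/\delta)$.
\State If any point is caught, Trent reveals all of $R$.
\end{algorithmic}
\end{algorithm}

Theorem~4.1 of \citet{dong2024error} has the weaker recall bound $1-(\err^*+k-1)/N^+$. It omits the $+1$ for every $\delta$, but a four-point example in Appendix~\ref{sec:constants} shows that some correction is necessary.

Our recall proof uses only $c\ge2\ln(1/\delta)$. Trent may therefore take $c=2\ln(1/\delta)$ and keep the same recall guarantee, with expected disclosure at most $2\ln N^-\ln(1/\delta)+\err^*+1$.

\subsection{Report a Classifier}\label{sec:classifier}

In the second protocol Alice reports a threshold, and a single catch need not lead to full disclosure. The following theorem is proved in Appendix~\ref{sec:proof-classifier}.

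\begin{theorem}\label{thm:classifier}
For every instance $(R,f)$ and $\delta\in(0,1)$, Algorithm~\ref{alg:classifier} has the following properties.
\begin{enumerate}
\item (Recall) Whatever Alice reports, the recall is at least $1-\err^*/N^+$ with probability at least $1-\delta$.
\item (Non-responsive disclosure) If Alice reports an optimal threshold, then
\[
\E[\NRD]\le 2\,(\err^*+\ln N)\ln(N/\delta)+1 .
\]
For non-realizable instances, also $\E[\NRD]\le 2\,\err^*\ln N\ln(N/\delta)+\err^*$.
\end{enumerate}
\end{theorem}

\begin{algorithm}[ht]
\caption{Classifier report \citep{dong2024error}}\label{alg:classifier}
\begin{algorithmic}[1]
\State Alice reports a threshold $t_A$.
\State Let $L$ list the points below $t_A$. Trent reveals $R\setminus L$.
\State Trent scans $L$ with $c=2\ln(N/\delta)$.
\State If, for some $i$, more than half of $x_1,\dots,x_i$ are caught, Trent reveals all of $R$.
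\end{algorithmic}
\end{algorithm}

This contains Theorem~4.3 of \citet{dong2024error}, which gives recall $1-3\,\err^*/N^+$ and the second disclosure bound.

The recall bound is tight for both protocols. Place $r$ positives below $N-r\ge r$ negatives, so that $\err^*=r$, and let Alice classify every point as negative. A first catch can occur only at a weight above $N-r$, so its probability is at most $rc/(N-r)$. For fixed $r$ and $\delta$, all $r$ positives are therefore missed with probability tending to $1$ as $N\to\infty$.

\section{Conclusion}

Both protocols have high recall for the same reason: above the optimal threshold, the missed positives are unlikely to outnumber the negatives. This holds for any withheld list, so the proof needs no property of Alice's report. \citet{dong2024error} also prove that poor thresholds are detected, and they use this to study Alice's best response. We neither use nor reprove those separate statements. It would be interesting to know whether a direct count also gives guarantees across repeated calls to the protocols, or in higher dimensions.

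\appendix

\section{Omitted Proofs}\label{sec:proofs}

Let $P=L\cap[t^*,\infty)$, a possibly empty prefix of $L$. It contains at most $\FP^*$ negatives, and $L\setminus P$ contains at most $\FN^*$ positives. Every missed point lies in $L$. Hence at most $\FP^*+\FN^*=\err^*$ positives are missed whenever
\begin{equation}\label{eq:goal}
\#\{\text{missed positives in }P\}\le\#\{\text{negatives in }P\}.
\end{equation}
Both recall proofs establish \eqref{eq:goal}. For disclosure we write $S(n)=\sum_{w=1}^n p(w)$, so that $S(n)\le1+c\ln n$ for $n\ge1$.

\subsection{Proofs in Section~\ref{sec:label}}\label{sec:proof-label}

A \emph{block} is a set of consecutive points of $L$. It is \emph{heavy} if it has more positives than negatives.

\begin{lemma}\label{lem:heavy}
For any fixed heavy block $H$, the probability that the scan enters $H$ with weight $1$ and catches nothing in $H$ is at most $e^{-c/2}$.
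\end{lemma}

\begin{proof}
Let $n=|H|$. If the scan enters with weight $1$, then $W\le n$ throughout $H$. So each of the more than $n/2$ positives in $H$ is caught with probability at least $\min\{1,c/n\}$, conditionally on the past. All of them escape with probability $0$ if $c\ge n$, and at most $(1-c/n)^{n/2}\le e^{-c/2}$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:label}]
\emph{Recall.} If $P$ is not heavy, then \eqref{eq:goal} holds trivially. If $P$ is heavy, Lemma~\ref{lem:heavy} gives a catch with probability at least $1-e^{-c/2}\ge1-\delta$, and then nothing is missed.

\emph{Disclosure.} If $f_A=f$, then $t_A$ is optimal, $\err_A=\err^*$, and $L$ consists of the negatives below $t_A$. Nothing can be caught, so
\begin{equation}\label{eq:label}
\E[\NRD]=\FP(t_A)+S\big(N^--\FP(t_A)\big)\le\err^*+1+c\ln N^- .
\end{equation}
This is the displayed bound. Appendix~\ref{sec:constants} removes the $+1$.
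\end{proof}

\subsection{Proofs in Section~\ref{sec:classifier}}\label{sec:proof-classifier}

\begin{proof}[Proof of Theorem~\ref{thm:classifier}]
\emph{Recall.} Let $H_i$ be the shortest heavy block starting at $x_i$, if there is one. Here $e^{-c/2}=\delta/N$. By Lemma~\ref{lem:heavy} and a union bound, with probability at least $1-\delta$ every $H_i$ entered with weight $1$ contains a catch. Assume this event.

Deleting the caught points splits $P$ into blocks, each of which is entered with weight $1$ and contains no catch. None of them is heavy, since a heavy block starting at $x_i$ contains $H_i$. Summing over these blocks gives \eqref{eq:goal}.

\emph{Disclosure.} Let $t_A$ be optimal. No prefix $x_1,\dots,x_i$ is heavy, since the threshold $x_i$ would then have smaller error. So full disclosure is never triggered.

Let $W_i$ be the weight on reaching $x_i$, and let $J$ be the index of the last catch, with $J=0$ if there is none. The weight at a catch is its distance in the list from the previous catch, or from index $0$. These weights sum to $J$. Since $w\,p(w)\le c$,
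\[
\E[J]=\sum_{i:\,f(x_i)=+1}\E\big[W_i\,p(W_i)\big]\le c\,\FN(t_A).
\]
The expected number of sampled negatives is $\E\sum_{i:\,f(x_i)=-1}p(W_i)$. The terms with $i\le J$ total at most $J$. The terms with $i>J$ have distinct weights, so they total at most $S(N^-)$. As $c>2\ln2>1$,
\begin{equation}\label{eq:classifier}
\E[\NRD]\le\FP(t_A)+c\,\FN(t_A)+S(N^-)\le c\,\err^*+S(N^-).
\end{equation}
Now $S(N^-)\le1+c\ln N$ gives the displayed bound. Appendix~\ref{sec:constants} derives the other form from \eqref{eq:classifier}.
\end{proof}

\section{Constants in the Disclosure Bounds}\label{sec:constants}

This section proves the last sentence of each theorem, so we assume $\err^*\ge1$. The original derivation of these constants uses $\sum_{w\le n}1/w\le\ln n$, which is off by an additive constant. We use instead $1/w\le\ln\frac{w+1/2}{w-1/2}$, which follows from the convexity of $1/x$. It gives
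\begin{equation}\label{eq:sum}
S(n-1)\le j+c\ln\frac{n}{j+1/2}\qquad\text{for integers }n>j\ge1 .
\end{equation}

\paragraph{Report Labels}
Let $\delta\le1/3$, so that $c\ge2\ln3$. If $\FP(t_A)=0$, the equality in \eqref{eq:label} gives $\E[\NRD]\le1+c\ln N^-\le\err^*+c\ln N^-$. Otherwise it gives $\E[\NRD]\le\err^*+S(N^--1)$, and it suffices to show $S(n-1)\le c\ln n$. This is immediate for $n\le2$. For $n\ge3$ it follows from \eqref{eq:sum} with $j=2$, because $2\ln3\cdot\ln2.5>2$.

\paragraph{Report a Classifier}
The required bound is $T=c\,\err^*\ln N+\err^*$, where $c>2\ln N$. If $2\le N\le19$, then
\[
\NRD\le N-1\le2\ln^2N+1\le T.
\]
The middle inequality holds at $N=2,3,19$, and hence throughout, because $\ln^2x$ is concave on $[3,19]$. If $N\ge20$, then $c>5.9$. Since $\ln5.5>1.7$, taking $j=5$ in \eqref{eq:sum} gives
\[
S(N^-)\le S(N-1)\le c\ln N+5-1.7c\le c\ln N+1-c .
\]
By \eqref{eq:classifier}, $\E[\NRD]\le c(\err^*-1)+c\ln N+1\le T$. This completes the proofs of both theorems.\qed

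\paragraph{Remark}
The hypotheses used in this section cannot simply be dropped. Take four points labeled $-,+,+,-$ in decreasing order, with $k=1$ and $\delta=0.9$. Then $\err^*=1$, $N^-=2$, and a truthful report gives $c=4\ln(10/9)<1$ in Algorithm~\ref{alg:label}. By \eqref{eq:label} the expected disclosure is $1+c$, which exceeds the original bound $1+c\ln2$.

For the hypothesis $\err^*\ge1$, take one positive point above one negative point. Both original disclosure bounds then equal $0$, although both protocols sample the negative point with positive probability.

\end{document}
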